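# Repetition without ancestry: the birthday problem for districts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how often districts repeat in an independent sample from the spanning tree distribution on a square grid, and what the most repeated district looks like.

**Keywords:** birthday problem, spanning trees, graph partitions, redistricting.

## 1. Introduction

Cannon, DeFord and Duchin (2024) study repeated districts in the Sequential Monte Carlo (SMC) sampler of McCartan and Imai (2023). That sampler marks one district per generation and resamples the partial plans in between, so plans with a common ancestor inherit common districts. They measure the effect by the maximum and the average repetition of a district. Similar statistics have since been applied to Markov chain ensembles (Tapp, Proebsting and Ramsay, 2025), and a newer version of SMC adds steps to restore diversity (O'Sullivan, Imai and McCartan, 2026).

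Such counts need a baseline, because independent plans can share a district by coincidence. In the litigation described by Cannon, DeFord and Duchin, one expert treated repetition as a serious defect and another dismissed it as routine. We know of no earlier calculation of the baseline. This note supplies one for the square grid.

Fix $k\ge4$ and let $n\to\infty$ through values for which $m=n^2/k$ is an integer. Let $G$ be the adjacency graph of the unit cells of $[0,n]^2$. A *plan* $\xi$ is a partition of $G$ into $k$ connected *districts* of $m$ cells each. Writing $\tau$ for the number of spanning trees, the *spanning tree distribution* is
$$\pi(\xi)=\frac1Z\prod_{D\in\xi}\tau(D).$$
Let $p(D)$ be the probability that a plan contains the district $D$.

### 1.1. Motivating questions

Draw $S$ independent plans from $\pi$. The *maximum repetition* $M_S$ is the largest number of them that contain a common district. The *average repetition* $\overline M_S$ is $kS$ divided by the number of distinct districts in the sample.

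**Question 1 (First duplicates).** How large must $S$ be before some district appears twice, or $r$ times?

**Question 2 (The most repeated district).** In a very large sample, which district appears most often, and how often?

**Question 3 (Average repetition).** How large must $S$ be before a typical district is repeated?

Put $\lambda=\sqrt2-1$ and $s_\infty=2\log(1/\lambda)=1.7627\ldots$. We write $n^{O(1)}$ for a factor between $n^{-C}$ and $n^C$.

**Theorem 1.1.** *There are constants $0=s_1<s_2<s_3<\cdots$, independent of $k$, with $s_2>\log 3$ and $(1-\frac1r)s_\infty\le s_r<s_\infty$, such that the following hold.*

*(a) If $\log S/\sqrt m\to s\in(s_r,s_{r+1})$, then $M_S=r$ with probability tending to one.*

*(b) If $\liminf \log S/\sqrt m>s_\infty$, then with probability tending to one,*
$$M_S=n^{O(1)}(\sqrt2-1)^{2\sqrt m}\,S,$$
*and, if $k\ge5$, every district attaining this maximum lies in a square of side $\sqrt m+O(\sqrt{n\log n})$ in a corner of the grid.*

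*(c) Fix $\varepsilon>0$. If $\log S\le m^{5/8-\varepsilon}$, then $\overline M_S\to1$ in probability. If $\log S\ge m^{5/8+\varepsilon}$, then $\overline M_S\to\infty$ in probability.*

The same statements hold for the initial generation of SMC (Section 3.4). The main tool is a sharp inequality between two compactness scores: each cut edge costs a plan a factor of at least $1+\sqrt2$ in spanning trees, up to a polynomial correction overall (Proposition 2.3).

## 2. Structure of district boundaries

This section converts probabilities of districts into products of Green's functions, finds the best bound on each factor, and then accounts for population balance.

### 2.1. Setup

Procaccia and Tucker-Foltz (2022) proved that tree weight decays exponentially with boundary length, without identifying the best rate. Tapp (2021) bounded tree counts of grid regions in terms of area, and Zhang (2026) connects the maximization of $\tau(D)$ with isoperimetry. The probability $p(D)$ also depends on the region left outside $D$. The constant $\sqrt2-1$ is known to govern *straight* runs in the uniform spanning tree (Kenyon, 2000b; Kenyon and Wilson, 2020). We will show that no other shape has a better rate.

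The facts in this subsection are standard; see Lawler and Limic (2010) and Lyons and Peres (2016). Constants $C,c>0$ may depend on $k$, and later on $r$. Paths are self-avoiding paths in $\mathbb Z^2$, and $|\gamma|$ counts edges.

Let $\Delta f(x)=\sum_{y\sim x}(f(x)-f(y))$, and let $\mathcal E(f)$ be the sum of $(f(x)-f(y))^2$ over edges. For finite $U\subset\mathbb Z^2$, let $\Delta_U$ be the $U\times U$ submatrix of $\Delta$ and put $g_U=\Delta_U^{-1}$. Then
$$g_U(x,x)=\max\{f(x)^2/\mathcal E(f): f\ne0 \text{ supported in } U\}.\tag{1}$$
This is at least $1/4$ and increases with $U$. For $A=\{x_1,\dots,x_L\}\subset U$, listed in any order, put
$$F_U(A)=\frac{\det\Delta_{U\setminus A}}{\det\Delta_U}=\prod_{i=1}^L g_{U\setminus\{x_1,\dots,x_{i-1}\}}(x_i,x_i).\tag{2}$$
For infinite $U\neq\mathbb Z^2$, both $g_U$ and $F_U$ are defined as increasing limits.

If the $U_i$ are disjoint subsets of $U$ and $A_i\subset A\cap U_i$, then listing the $A_i$ first gives
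$$F_U(A)\ge4^{-|A\setminus\bigcup A_i|}\prod_iF_{U_i}(A_i).\tag{3}$$
Grouping random walks by their loop-erasures gives
$$\sum_{\gamma:x\to y,\ \gamma\subset U}F_U(\gamma)=g_U(x,y).\tag{4}$$

Let $\mathsf T$ be the uniform spanning tree of $\mathbb Z^2$, and put $w(\gamma)=\mathbb P(\gamma\subset\mathsf T)$. For $\gamma=(x_0,\dots,x_L)$, Kirchhoff's formula applied one edge at a time gives $w(\gamma)=F_{\mathbb Z^2\setminus\{x_0\}}(\{x_1,\dots,x_L\})$. Writing $\gamma\gamma'$ for a concatenation, we have
$$w(\gamma\gamma')\le w(\gamma)w(\gamma'),\qquad 4^{-|\gamma|}\le w(\gamma)\le2^{-|\gamma|},\qquad\sum_{\gamma:x\to y}w(\gamma)=1.\tag{5}$$

Let $\Lambda=\{1,\dots,n-1\}^2$. The planar dual of $G$ is $\mathbb Z^2$ with everything outside $\Lambda$ merged into one vertex. We draw a cut edge as the unit segment separating its two cells. The set of cut edges around $D$ is $\partial D$; it does not include the border of the square.

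A *chord* is a path with both ends on the border and its other vertices in $\Lambda$. Suppose disjoint chords with interior vertex set $A$ divide $G$ into parts $R_i$. The matrix-tree theorem in the dual gives
$$\prod_i\tau(R_i)=\tau(G)F_\Lambda(A).\tag{6}$$

Call $R$ a *split* if $R$ and $G\setminus R$ are connected and have at least $m$ cells each. Then $\partial R$ is a chord or a cycle in $\Lambda$. Delete one of its edges (an end edge, for a chord) to get a path $\gamma_R$. Each path arises from boundedly many splits, and
$$t(R):=\frac{\tau(R)\tau(G\setminus R)}{\tau(G)}\le w(\gamma_R).\tag{7}$$
Indeed, $t(R)$ is the probability that the uniform spanning tree of the dual contains $\gamma_R$, and merging vertices only lowers the resistances in Kirchhoff's formula.

### 2.2. The cost of a cut edge

Let $H=\{(a,0):a\le-1\}$ and $B_d=[-d,d]^2\cap\mathbb Z^2$. The first lemma uses a standard factorization for the slit plane; compare Bousquet-Mélou and Schaeffer (2002).

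**Lemma 2.1 (The half-line).** *For $d\ge1$, we have $\lambda-C/d\le g_{B_d\setminus H}(0,0)\le\lambda$.*

*Proof.* Let $\varrho(\theta)\in(0,1]$ solve $\varrho+\varrho^{-1}=4-2\cos\theta$. On the unit disc let $\phi(z)=\sqrt{(1-z)(1-\lambda^2z)}$, with $\phi(0)=1$. Since $\lambda^2+\lambda^{-2}=6$,
$$\varrho^{-1}-\varrho=\sqrt{(2-2\cos\theta)(6-2\cos\theta)}=\lambda^{-1}|\phi(e^{i\theta})|^2.$$
Define the real function
$$u(a,b)=\frac\lambda{2\pi}\int_{-\pi}^{\pi}\frac{\varrho(\theta)^{|b|}e^{-ia\theta}}{\phi(e^{i\theta})}\,d\theta.$$
It is harmonic where $b\ne0$. On the axis, $u(a,0)$ is the $a$th Fourier coefficient of $\lambda/\phi$, and $\Delta u(a,0)$ is the $a$th Fourier coefficient of $\overline\phi$. Hence $u=0$ on $H$, $u(0)=\lambda$, and $\Delta u=\delta_0$ off $H$.

The bounds $|1/\phi|\le C|\theta|^{-1/2}$ and $\varrho\le e^{-c|\theta|}$ give $|u|\le C|b|^{-1/2}$. On $|\theta|\ge1/|a|$, the function $\varrho^{|b|}/\phi$ has supremum and total variation $O(|a|^{1/2})$, uniformly in $b$, because $\varrho$ is monotone in $|\theta|$. Integrating by parts there, and bounding the rest directly, gives $|u|\le C|a|^{-1/2}$. Thus $|u(x)|\le C|x|^{-1/2}$.

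The maximum principle now gives $u\ge0$, and then $g_{B_d\setminus H}(\cdot,0)\le u$. This is the upper bound.

For the lower bound, take a $C/d$-Lipschitz function $\chi$ that equals $1$ on $B_{d/2}$ and $0$ outside $B_d$. Summation by parts gives
$$\mathcal E(\chi u)=\sum_x\chi(x)^2u(x)\Delta u(x)+\sum_{\text{edges }xy}u(x)u(y)(\chi(x)-\chi(y))^2=\lambda+O(1/d).$$
Now use $f=\chi u$ in (1). ∎

The next result is a sharp inequality of Beurling type; the usual lattice Beurling estimate (Kesten, 1987) holds only up to a constant. The idea of exchanging a slit for a line of sign changes appears in Kenyon and Wilson (2020), and in the continuum in Helffer et al. (1999).

**Proposition 2.2 (The half-line is extremal).** *Let $U\subset\mathbb Z^2$ be finite with connected complement, and let $x\in U$ have a neighbor outside $U$. Then $g_U(x,x)\le\lambda$.*

*Proof.* We may assume that $x=0$ and that $o=(-1,0)$ is outside $U$. Call the edges $\{(a,0),(a,-1)\}$ with $a\le-1$ the *seam*. These are the edges crossed by the leftward ray from $(-\frac12,-\frac12)$. That point can be joined to $o$, and from there to infinity, without meeting any cycle in $U$. So every cycle in $U$ uses an even number of seam edges. Consequently there is a function $\sigma:U\to\{\pm1\}$ that changes sign exactly along the seam edges in $U$.

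Given $f$ supported in $U$, put $\tilde f=\sigma f$, extended by zero. The contribution of an edge $yz$ to $\mathcal E(f)$ is $(\tilde f(y)+\tilde f(z))^2$ on the seam and $(\tilde f(y)-\tilde f(z))^2$ elsewhere. Define $f^*=0$ on $H$ and
$$f^*(a,b)=\tfrac12\big(\tilde f(a,b)+\tilde f(a,-b)\big)\quad\text{off }H.$$
We compare $\mathcal E(f^*)$ with $\mathcal E(f)$, grouping each edge with its mirror image in the horizontal axis.

- Edges with no endpoint in $H$ contribute no more than before, by convexity.
- Edges inside $H$ contribute zero.
- The edge $ox$ contributes the same amount, since $f(o)=0$.
- The two vertical edges at $(a,0)\in H$ contribute
$$\tfrac12\big(\tilde f(a,1)+\tilde f(a,-1)\big)^2\le\big(\tilde f(a,1)-\tilde f(a,0)\big)^2+\big(\tilde f(a,0)+\tilde f(a,-1)\big)^2,$$
and the right side is their contribution to $\mathcal E(f)$.

So $\mathcal E(f^*)\le\mathcal E(f)$. By (1) and Lemma 2.1, $f(0)^2=f^*(0)^2\le\lambda\mathcal E(f^*)\le\lambda\mathcal E(f)$. ∎

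**Proposition 2.3 (Spanning trees versus cut edges).** *Every path satisfies $w(\gamma)\le(|\gamma|+1)\lambda^{|\gamma|}$. Every partition of $G$ into $j\ge2$ connected parts $R_i$ with $L$ cut edges satisfies*
$$\prod_i\tau(R_i)\le L^{j-1}\lambda^{L-j+1}\,\tau(G).$$

*Proof.* Let $U$ be finite with connected complement. Merge the complement into a root, and let $T_U$ be the uniform spanning tree of the resulting graph. Let $E$ be an acyclic edge set whose components avoiding the root number $l$ and have $V$ vertices in total. We claim that
$$\mathbb P(E\subset T_U)\le V^l\lambda^{|E|},\tag{8}$$
with $0^0=1$. We use induction on $|U|$, the case $E=\emptyset$ being trivial.

Suppose an edge of $E$ joins some $x$ to the root. It is present with probability $g_U(x,x)\le\lambda$. Conditioning on it leaves $T_{U\setminus\{x\}}$, and induction applies.

Otherwise, when $E\subset T_U$, some vertex $y$ of $E$ has a tree path $\eta$ to the root that meets no other vertex of $E$. There are $V$ choices of $y$, and for each the probabilities of the possible paths $\eta$ sum to at most one. Conditioning on $\eta$ leaves $T_{U\setminus\eta}$ and reduces $l$ by one. This proves (8).

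Taking $E=\gamma$ and letting $U$ increase through boxes gives the first assertion.

For the second, choose $j-1$ cut edges that link the parts into a tree, and let $E$ consist of the others. Then $\prod\tau(R_i)$ counts spanning trees of $G$ that avoid $E$, or equivalently dual trees that contain $E$. By Euler's formula the cut has $j-1$ independent cycles in the dual, so $E$ is a maximal forest in it. Every vertex of $\Lambda$ on the cut meets at least two cut edges. Hence $V\le L$, and each component of the cut avoiding the root contains a cycle, so $l\le j-1$. Apply (8) with $U=\Lambda$. ∎

A straight path has $w(\gamma)\ge\lambda^{|\gamma|}$, by (2) and Lemma 2.1. So the base $\lambda$ is best possible for paths. The proof of Proposition 3.1 shows the same for partitions.

### 2.3. Balanced plans

Let
$$\Omega=\sqrt m\,\big([0,1.43]^2\setminus(1.05,1.43]^2\big),\qquad U_0=\Lambda\cap\Omega.$$
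This region has area less than $2m$ and will contain every district that we construct. A *corner district* is a set $D\subset\Omega$ of $m$ cells cut off by a chord from the left side of the square to the bottom side. Write $A_D$ for the interior vertices of that chord.

Polynomial lower bounds on $Z/\tau(G)$ for grids are due to Cannon, Pegden and Tucker-Foltz (2024). We need a version in which one district is prescribed.

**Lemma 2.4 (Balance has polynomial cost).** *We have $n^{-C}\le Z/\tau(G)\le1$. Moreover:*

*(i) every district satisfies $p(D)\le n^C\lambda^{|\partial D|}$;*

*(ii) a split $R$ is a union of districts with probability at most $n^Cw(\gamma_R)$;*

*(iii) every corner district satisfies $p(D)\ge n^{-C}F_{U_0}(A_D)$.*

*Proof.* In a connected region $R$, a spanning forest whose trees all have $m$ cells can be extended to a spanning tree. The added edges are exactly those whose removal leaves two sizes divisible by $m$. So there are at most $\tau(R)$ such forests, and in particular $Z\le\tau(G)$.

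Given the lower bound on $Z$, this observation and (7) prove (ii). Part (i) follows in the same way from Proposition 2.3, applied to $D$ and the at most $k-1$ components of its complement.

For the lower bounds, we choose reference chords $\Gamma_1,\dots,\Gamma_{k-1}$, where $\Gamma_j$ cuts off exactly $jm$ cells. For $j\ne2$, start with the square $[0,\sqrt{jm}]^2$. For $j=2$, start with $\sqrt m\,([0,1.45]^2\setminus(\alpha,1.45]^2)$, where $\alpha=1.129\ldots$ makes the area $2m$. Round to the lattice. Then correct the area by moving one vertical side a bounded distance, allowing a unit step in it.

Each $\Gamma_j$ is a staircase running right and down, with boundedly many segments. The chords are at distance at least $cn$ from one another, and those with $j\ge2$ are at distance at least $cn$ from $\Omega$.

Fix a small $\delta>0$. Apart from boundedly many edges, divide each chord into boundedly many straight pieces whose lengths are multiples of $4$ and at most $\delta n$. Each half of a piece is the diagonal of an open $\ell^1$-ball, which we call a *diamond*. Along a staircase the difference of the two coordinates is strictly monotone. So the diamonds on one chord are disjoint, and each misses the rest of that chord. For small $\delta$ they also miss the border, the other chords and their diamonds, and, when $j\ge2$, the region $\Omega$.

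In a diamond with lattice points $U$, replace the diagonal by any path between its tips with interior $\gamma\subset U$. By (4), the weights $F_U(\gamma)$ sum to $g_U(x,y)$, where $x$ and $y$ are the points next to the tips. This is at least $n^{-C}$, by $O(\log n)$ applications of Harnack's inequality along the diagonal.

The signed area between the path and the diagonal takes $O(n^2)$ values. So some value $a$ carries weight at least $n^{-C}$, and by reflection so does $-a$. Use area $a$ in one half of each piece and $-a$ in the other. The resulting chords are disjoint and still cut off exactly $jm$ cells, so they define a plan.

Summing (6) over these plans and using (3) gives $Z\ge n^{-C}\tau(G)$. Using $\partial D$ as the first chord, with $U_0$ in place of its diamonds, gives (iii). ∎

## 3. Repetition in independent samples

### 3.1. The most repeated district

**Proposition 3.1 (The likeliest district).** *We have $p_{\max}:=\max_Dp(D)=n^{O(1)}\lambda^{2\sqrt m}$. If $k\ge5$, every district with $p(D)\ge p_{\max}/2$ lies in a corner square of side $\sqrt m+O(\sqrt{n\log n})$.*

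*Proof.* Let $D$ meet $a$ rows and $b$ columns. If it contains no full row or column, then $|\partial D|\ge a+b\ge2\sqrt m$. If it contains a full row but no full column, or the reverse, then $|\partial D|\ge n$. If it contains both, its complement contains neither, so $|\partial D|\ge2\sqrt{n^2-m}\ge n$. Since $n\ge2\sqrt m$, Lemma 2.4(i) gives the upper bound.

For the lower bound, let $D$ be the first $m$ cells of $[0,\lceil\sqrt m\rceil]^2$, filling columns from left to right and from the bottom up. Its chord has length $2\sqrt m+O(1)$ and at most four straight segments. List $A_D$ in order along the chord.

Suppose a vertex is at distance more than $d$ from both ends of its segment, where $d\le cn$. Then the translate of $B_d$ centered there lies in $U_0$ and meets the earlier vertices in a half-line. By Lemma 2.1, its factor in (2) is at least $\max(\frac14,\lambda-C/d)$. Multiplying these bounds gives $F_{U_0}(A_D)\ge n^{-C}\lambda^{2\sqrt m}$, and Lemma 2.4(iii) applies.

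Finally, let $k\ge5$ and $p(D)\ge p_{\max}/2$. Then $|\partial D|\le2\sqrt m+O(\log n)<n$, so $D$ contains no full row or column. From $ab\ge m$ and $a+b\le2\sqrt m+O(\log n)$, both $a$ and $b$ equal $\sqrt m+O(\sqrt{n\log n})$. If $D$ touched neither vertical side of the grid, we would have $|\partial D|\ge2a+b$, which is too large. It must likewise touch a horizontal side. As $D$ is connected, its bounding box is an $a\times b$ rectangle in a corner. ∎

*Proof of Theorem 1.1(b).* Here $Sp_{\max}\ge e^{cn}$. There are at most $2^{n^2}$ districts. By Chernoff's inequality and a union bound, with probability tending to one every district's count is within $Sp_{\max}/4$ of its mean. Proposition 3.1 gives both claims. ∎

### 3.2. First duplicates

As in other birthday problems with unequal probabilities (Camarri and Pitman, 2000), coincidences are governed by the power sums $\sum_Dp(D)^r$. Fix $r\ge2$ and define
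$$\Phi(v)=\sum_{\gamma:0\to v}w(\gamma)^r,\qquad\Phi(0)=1.$$
This is the probability that $r$ independent copies of $\mathsf T$ join $0$ to $v$ by the same path. By (5),
$$\sum_{\gamma:0\to v,\ |\gamma|\ge L}w(\gamma)^r\le2^{-L},\qquad4^{-r\|v\|_1}\le\Phi(v)\le2^{-\|v\|_1}.\tag{9}$$
For $h\in\mathbb R^2$, put
$$\Psi(h)=\limsup_{|v|\to\infty}\frac{\log\Phi(v)+h\cdot v}{|v|},\qquad W=\{h:\Psi(h)\le0\},\qquad s_r=\frac{\sqrt{|W|}}r,$$
where $|W|$ is the area of $W$.

The function $\Psi$ is convex and $1$-Lipschitz. By (9), $W$ is a compact convex neighborhood of $0$, and it has the symmetries of the square. So $\beta(v)=\max_{h\in W}h\cdot v$ is a norm. With $e_1=(1,0)$, we have
$$\Phi(v)\le e^{-\beta(v)+o(|v|)},\qquad\sqrt{|W|}\le2\beta(e_1).\tag{10}$$
If the first bound failed along a sequence, a limit point $h\in W$ of the maximizers would have $\Psi(h)>0$. The second holds because $W\subset[-\beta(e_1),\beta(e_1)]^2$.

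**Proposition 3.2 (Collision sums).** *For each $r\ge2$,*
$$\sum_Dp(D)^r=\exp\big(-(rs_r+o(1))\sqrt m\big).$$
*The same holds with the sum restricted to corner districts.*

The proof is in Appendix A.

**Lemma 3.3 (The thresholds).** *With $s_1=0$, the sequence $s_r$ is strictly increasing, $(1-\frac1r)s_\infty\le s_r<s_\infty$, and $s_2>\log3$.*

*Proof.* Take a straight path of length $2L$, and replace any subset of its odd-numbered edges by three-edge detours on one side. Each detour adds two vertices. Listing them last in (2) shows that it multiplies $w$ by at least $1/16$. Hence
$$\Phi(2Le_1)\ge\lambda^{2rL}(1+16^{-r})^L.$$
By (10), $rs_r\le2\beta(e_1)<rs_\infty$.

Next, $\sum p^{r+1}\le p_{\max}\sum p^r$ and $\sum p=k$. Propositions 3.1 and 3.2 therefore give $(r+1)s_{r+1}\ge s_\infty+rs_r$ for $r\ge1$. This proves strict monotonicity and the lower bound on $s_r$.

For $r=2$, Proposition 2.3 and a sum over all walks give
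$$\sum_v\Phi(v)e^{h\cdot v}\le\sum_L(L+1)^2\big(2\lambda^2(\cosh h_1+\cosh h_2)\big)^L.$$
Since $\cosh h_1+\cosh h_2\le1+\cosh|h|$, this converges for $|h|\le1.26$. Thus $s_2\ge0.63\sqrt\pi>\log3$. ∎

*Proof of Theorem 1.1(a).* Since $s<s_{r+1}$, we have $\mathbb P(M_S\ge r+1)\le S^{r+1}\sum p(D)^{r+1}\to0$.

For the other direction we may assume $r\ge2$. Draw a Poisson number of plans with mean $S/2$; this number is at most $S$ with probability tending to one. A plan contains at most one corner district, so the counts of corner districts are independent Poisson variables. Their means $\mu_D=Sp(D)/2$ are at most $1$, because $s<s_\infty$. The probability that none reaches $r$ is therefore at most $\exp(-\sum_D\mu_D^r/(e\,r!))$. This tends to zero by Proposition 3.2, since $s>s_r$. ∎

### 3.3. Average repetition

Each vertex has a unique ray to infinity in $\mathsf T$, distributed as the infinite loop-erased random walk. Let $X_d$ be the number of steps it takes to leave the ball of radius $d$ about its start. Then $\mathbb EX_d=d^{5/4+o(1)}$ (Kenyon, 2000a; Masson, 2009). Barlow and Masson (2010, Theorems 5.8 and 6.7) prove tail bounds which imply, for $a\ge1$,
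$$\mathbb P\big(X_d/\mathbb EX_d\notin[1/a,a]\big)\le Ce^{-c\sqrt a}.\tag{11}$$

**Lemma 3.4 (Typical boundaries).** *Fix $\varepsilon>0$. With probability tending to one, every district of a plan drawn from $\pi$ satisfies $n^{5/4-\varepsilon}\le|\partial D|\le3k\,n^{5/4+\varepsilon}$.*

*Proof.* Let $\mathcal G$ be the event that every ray starting in $[0,n]^2$ takes at least $n^{5/4-\varepsilon}$ steps to travel distance $\sqrt m/3$, and at most $n^{5/4+\varepsilon}$ steps to travel distance $2n$. By (11), $\mathbb P(\mathcal G^c)$ decays faster than any power of $n$.

The boundary of a split either joins opposite sides of the grid or has one of the two parts inside its bounding box. So $\gamma_R$ has diameter at least $\sqrt m-1$. The tree path between two vertices consists of initial segments of their two rays. Thus on $\mathcal G$, every $\gamma_R$ contained in $\mathsf T$ has length in $[n^{5/4-\varepsilon},2n^{5/4+\varepsilon}]$.

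A tree contains at most one path with given endpoints. So the sum of $w(\gamma_R)$ over splits with lengths outside this range is at most $Cn^4\,\mathbb P(\mathcal G^c)$. By Lemma 2.4(ii), with probability tending to one no such split is a union of districts.

Finally, each component $R$ of $G\setminus D$ is a split and a union of districts. The set $\partial D$ is the disjoint union of these at most $k-1$ sets $\partial R$. ∎

*Proof of Theorem 1.1(c).* Call a district *typical* if it satisfies the bounds in Lemma 3.4. The expected number of atypical entries among the $kS$ sampled districts is $o(S)$.

If $\log S\le m^{5/8-\varepsilon}$, then Lemma 2.4(i) gives $Sp(D)\to0$ uniformly over typical districts. So the expected number of entries that also occur in another plan is $o(S)$, and $\overline M_S\to1$.

A district is determined by its cut edges, so there are at most $\exp(O(n^{5/4+\varepsilon}\log n))$ typical districts. If $\log S\ge m^{5/8+\varepsilon}$, this is $o(S)$, and $\overline M_S\to\infty$. ∎

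### 3.4. The initial generation of SMC

When its splitting step considers all balanced edges, SMC draws its $S$ initial districts independently from
$$q(D)=|\partial D|\,t(D)/\kappa,$$
where $D$ ranges over splits with $m$ cells (McCartan and Imai, 2023, Section 4.2). Here $\kappa$ is the expected number of edges of a uniform spanning tree of $G$ that cut off exactly $m$ cells.

**Corollary 3.5.** *Theorem 1.1 holds for these $S$ districts, with the same constants $s_r$ and with $S$ replacing $kS$ in the definition of $\overline M_S$.*

*Proof.* Every tree extending a balanced forest has an edge that cuts off $m$ cells. So $Z/\tau(G)\le\kappa\le n^2$, and $q(D)=n^{O(1)}t(D)$. Proposition 2.3, (7) and (6) now give
$$q(D)\le n^C\lambda^{|\partial D|},\qquad q(D)\le n^Cw(\gamma_D),\qquad q(D)\ge n^{-C}F_{U_0}(A_D),$$
the last for corner districts. These replace the three parts of Lemma 2.4 throughout the proofs. ∎

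## 4. Discussion

### Ancestry accounts for repeated initial districts.

For $S\le3^{\sqrt m}$, the initial districts of SMC are all different with probability tending to one. Two final plans then have the same initial district exactly when they have the same top-level ancestor.

There is also a bound for finite grids. With $L=\lceil2\sqrt m\rceil$, Proposition 2.3 shows that the probability of any coincidence in the initial generation is at most $\binom S2L^2\lambda^{L-1}/\kappa$. For a $100\times100$ grid with $k=20$ and $S=5000$, this is less than $4\cdot10^{-7}/\kappa$. The quantity $\kappa$ can be estimated by drawing trees.

### Districts repeated by chance are unusually compact.

By Lemma 2.4(i), an independent sample repeats a district with at least $L$ cut edges with probability at most $S^2n^C\lambda^L$. Chance duplicates therefore have at most $2.27\log S+O(\log n)$ cut edges, while a typical district has $m^{5/8+o(1)}$. A repeated district with a long boundary is evidence against independent sampling from $\pi$.

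### The baseline is asymptotic and specific to the grid.

We have assumed equal cell populations, exact balance and fixed $k$. The polynomial factors depend on $k$ and could matter when there are many small districts. We have not found closed forms for the thresholds $s_r$ with $2\le r<\infty$. Precinct graphs with narrow necks may have districts with very few cut edges, and hence much earlier coincidences.

## Appendix A. Asymptotics of the collision sums

We prove Proposition 3.2. The argument adapts the skeleton method of Dobrushin, Kotecký and Shlosman (1992), and the use of $W$ and of paths confined to slabs follows the theory of self-avoiding walk (Ioffe, 1998). Here we must also handle a nonlocal weight and an exact area constraint.

### A.1. Upper bound

Wulff's inequality says that a polygonal region of area $a$ has a boundary of $\beta$-length at least $2\sqrt{|W|a}$. Tangents and normals are interchangeable here, since $W$ is invariant under quarter-turns. The same bound holds for any closed polygon with signed area $\pm a$. To see this, apply it to the sets where the winding number is at least $j$, or at most $-j$, and sum over $j\ge1$.

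For each district $D$, choose a component $R$ of $G\setminus D$. A plan contains at most one district giving a particular $R$, since that district contains all outside neighbors of $R$. Lemma 2.4(ii) therefore gives
$$\sum_Dp(D)^r\le n^C\sum_{\text{splits }R}w(\gamma_R)^r.$$
By (9), paths longer than $Kn$ contribute at most $n^C2^{-Kn}$, which is negligible for a large constant $K$.

On each remaining path, mark the endpoints and every $\lfloor\sqrt n\rfloor$th vertex. The marked vertices form a *skeleton* with $O(\sqrt n)$ increments $v_i$, and there are $e^{o(n)}$ possible skeletons. By (5) and (10), the paths with a given skeleton contribute at most
$$\prod_i\Phi(v_i)\le\exp\Big(-\sum_i\beta(v_i)+o(n)\Big).$$
It remains to show that $\sum\beta(v_i)\ge\sqrt{|W|m}-o(n)$.

If $\partial R$ joins opposite sides of the grid, then $\sum\beta(v_i)\ge(n-1)\beta(e_1)$. This suffices by (10), since $n\ge2\sqrt m$.

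Otherwise $\partial R$ is closed, has both ends on one side, or has its ends on adjacent sides. Reflecting in those sides produces a simple closed curve made of $j\in\{1,2,4\}$ copies of $\partial R$ and enclosing area at least $jm$. Passing to the skeleton changes the signed area by $O(n)$ per increment, and so by $o(n^2)$ in all. Wulff's inequality gives
$$j\sum_i\beta(v_i)\ge2\sqrt{|W|jm}-o(n).$$
Since $j\le4$, the upper bound follows.

### A.2. Lower bound

**Step 1: Directions.** Let $h\in\partial W$, so that $\Psi(h)=0$. Choose a sequence $v\to\infty$ along which $\Phi(v)=e^{-h\cdot v+o(|v|)}$ and $v/|v|$ converges to some $\nu$. Call such a limit $\nu$ a *good direction*.

By (10), $h\cdot\nu=\beta(\nu)$. Thus every boundary point of $W$ has a supporting line with a good normal. It follows that $W$ is the intersection of the half-planes $\{x:x\cdot\nu\le\beta(\nu)\}$ over good $\nu$. The set of good directions has the symmetries of the square.

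**Step 2: Paths in a slab.** Keep $h$ and the sequence $v$. By (9), for a large constant $K$, paths of length at most $K|v|$ carry at least half of $\Phi(v)$.

On such a path, let $y$ minimize $h\cdot x$, and let $y'$ maximize $h\cdot x$ over the part from $y$ onward. The subpath from $y$ to $y'$ lies in the slab $h\cdot y\le h\cdot x\le h\cdot y'$, and $h\cdot(y'-y)\ge h\cdot v$. There are polynomially many pairs $(y,y')$. So by (5), some pair satisfies
$$\Phi(y)\,\Sigma\,\Phi(v-y')\ge e^{-h\cdot v-o(|v|)},$$
where $\Sigma$ is the sum of $w^r$ over the family $\mathcal B$ of these subpaths.

Since $\Phi\le1$, we get $\Sigma\ge e^{-h\cdot v-o(|v|)}$. On the other hand, (10) gives $\Sigma\le\Phi(y'-y)\le e^{-h\cdot v+o(|v|)}$. Hence $\Phi(y)\Phi(v-y')\ge e^{-o(|v|)}$, and (9) gives $y'-y=v+o(|v|)$.

**Step 3: Blocks.** Put $d=\lceil\sqrt{|v|}\rceil$, and let $U$ be the set of lattice points within distance $d$ of some path in $\mathcal B$. Let $\eta_d$ be the probability that simple random walk travels distance $d$ before hitting a specified neighbor of its start. By recurrence, $\eta_d\to0$.

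Let $x$ be a noninitial vertex of $\gamma\in\mathcal B$, and let $J$ be the set of earlier vertices. Stopping the walk when it leaves $U$ shows that
$$g_{U\setminus J}(x,x)\ge(1-\eta_d)\,g_{\mathbb Z^2\setminus J}(x,x).$$
By (2), $F_U(\gamma)\ge\frac14(1-\eta_d)^{|\gamma|}w(\gamma)$.

Extend each $\gamma$ at both ends by $2d$ straight steps, traversed in a fixed coordinate direction that increases $h\cdot x$ fastest. Each extension changes $h\cdot x$ by more than $d|h|$. The extended paths have a common displacement $b=v+o(|v|)$. Their interiors, and the set $U$, lie in the open slab between the levels of their endpoints.

Call this family a *block*, and give the extension of $\gamma$ the weight $4^{-4d}F_U(\gamma)$. Translates of a block by successive multiples of $b$ can be concatenated freely, and their sets $U$ are disjoint. Fix $\varepsilon>0$. By going far enough along the sequence, we can make the direction of $b$ as close to $\nu$ as we wish and ensure that
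$$\sum_{\gamma\in\mathcal B}\big(4^{-4d}F_U(\gamma)\big)^r\ge e^{-(1+\varepsilon)\beta(b)}.\tag{12}$$

**Step 4: The shape.** By Step 1 and compactness, finitely many good directions define a polygon $P$ circumscribed about $W$, with the symmetries of the square and with $P\subset(1+\varepsilon)W$. Its sides point in good directions, by quarter-turn symmetry. Dividing $P$ into triangles at the origin shows that its perimeter has $\beta$-length $2|P|$.

Scale the part of $P$ in the first quadrant to have area $1$. Its boundary arc between the axes then has $\beta$-length $\sqrt{|P|}$. If this region contains $(x_1,x_2)$, then by symmetry and convexity it contains the corner triangle with legs $\max(x_1,x_2)$ and the corner square with side $\min(x_1,x_2)$. So the maximum is at most $\sqrt2$ and the minimum is at most $1$. The region therefore lies in $\Omega/\sqrt m$ with room to spare.

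Choose a block for each side of the arc. If their directions are close enough to those of the sides, we can perturb the arc to a simple polygonal arc $\Gamma$ with these properties:

- its sides are parallel to the block displacements;
- it meets the axes only at its ends and cuts off area $1$;
- it lies in $\Omega/\sqrt m$ with room to spare;
- its $\beta$-length is at most $(1+2\varepsilon)\sqrt{|W|}$.

None of these choices depends on $n$.

**Step 5: Districts.** Lay blocks end to end along each side of $\sqrt m\,\Gamma$, leaving a gap of length $n^{2/3}+O(1)$ at both ends. Each string of blocks stays within bounded distance of its side. For large $n$, all the sets $U$ are therefore disjoint subsets of $U_0$.

Fill the gaps with lattice paths that follow the arc within bounded distance. To keep a filler out of the adjoining string's slab, begin it by prolonging the straight extension a bounded number of steps. Erase loops where fillers meet, and stop at the first contact with an axis.

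For every choice of paths in the blocks, we obtain a chord cutting off $m+O(n)$ cells. A detour of length $O(\sqrt n)$ in the middle of one gap makes this number exactly $m$. Different choices give different corner districts $D$.

The fillers have $o(n)$ vertices. By (3) and Lemma 2.4(iii), $p(D)$ is at least $e^{-o(n)}$ times the product of the weights of the chosen paths. Summing $r$th powers and using (12) gives
$$\sum_{\text{corner districts }D}p(D)^r\ge\exp\Big(-(1+\varepsilon)(1+2\varepsilon)\sqrt{|W|m}-o(n)\Big).$$
Since $\varepsilon$ is arbitrary and $\sqrt{|W|}=rs_r$, Proposition 3.2 follows. ∎
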